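\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\s}{{\bf s}}
\newcommand{\q}{{\bf q}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Indirect NRDF for Partially Observable Non-Gaussian Processes with MSE Distortion: Exact Characterizations at High Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stavrou and Skoglund characterized the indirect nonanticipative rate distortion function (NRDF) of a partially observable Gauss-Markov process under mean squared error (MSE) distortion by a log-determinant program. We extend this characterization to an arbitrary square-integrable hidden process, observed through a linear sensor with nondegenerate white Gaussian noise. For a finite time horizon, we give a log-determinant program in which the Kalman gains are replaced by the random Jacobian of the nonlinear filter and the decision variables are adapted to the observations. For Gaussian sources its value is the NRDF at every distortion above the filtering error. For all other sources the difference tends to zero as the distortion approaches the filtering error, so the NRDF is determined up to $o(1)$ at high resolution. With $p$ states and $m$ nonredundant observations, the limiting rate exceeds that of noncausal coding of the filter output by at most $\frac m2\log\frac pm$ nats per sample. We give a necessary and sufficient condition for this excess to vanish and an example in which it does not. For the infinite time horizon, we prove the corresponding expansion for stationary sources whose posterior covariances decay summably and are bounded below, uniformly in the observations. These include stable linear systems driven by strongly log-concave noise whose log-density has bounded Hessian. The non-Gaussian NRDF at a fixed distortion remains open.
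\end{abstract}

\section{Introduction}

The nonanticipative rate distortion function (NRDF) of Gorbunov and Pinsker \cite{gp} is the least mutual information between a source and a causally produced reproduction of prescribed accuracy. It bounds the rate of every zero-delay code from below, and Tatikonda {\it et al.} \cite{tsm} used it to study control over communication channels. Atay {\it et al.} \cite{atay} recently showed that, for general nonlinear systems, it lies within an additive logarithmic gap of the operational rate. This makes its evaluation beyond Gaussian models a natural goal.

Tanaka {\it et al.} \cite{tkpm} expressed the NRDF of a fully observable Gauss-Markov source as a semidefinite program. In \cite{tanaka15,tem}, a Kalman filter placed before the encoder reduces partially observable Gaussian systems to fully observable ones. Stavrou and Skoglund \cite[Theorem 1]{ss} characterized the resulting {\it indirect} NRDF under a hard MSE constraint and identified the optimal test channel. They also treated the infinite time horizon. Sabag {\it et al.} \cite{sabag}, Li {\it et al.} \cite{ltk}, and Li and Kim \cite{lk} have since added decoder side information and weakened the rank conditions. In all these works the source is Gaussian.

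Less is known for non-Gaussian sources. Kostina and Hassibi \cite{kh} gave entropy-power bounds for fully observable linear systems with non-Gaussian noise, but their partially observable results assume Gaussian noise. Linder and Zamir \cite{lz06} determined the high-resolution performance of causal codes for directly observed scalar sources. Without causality, they found the high-resolution rate distortion function for locally quadratic distortion measures, such as those arising in remote coding \cite{lz99}. Bounds for memoryless remote sources in Gaussian noise appear in \cite{eg,akg}.

Two obstacles arise when a non-Gaussian source with memory is only partially observable. First, the optimal filter generally has no finite-dimensional recursion. Second, with fewer observations than states, the trajectory of the filter lies on a curved surface of lower dimension. The best shape of the coding error depends on the tangent space of that surface, and hence on observations that a causal encoder has not yet seen. We determine the exact cost of this uncertainty at high resolution.

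\subsection{Contributions}

We keep the linear sensor of \cite{ss}, with nondegenerate Gaussian noise, and allow any square-integrable hidden process.

\noindent{\bf (R1)} For a finite horizon, we give one program that equals the indirect NRDF of a Gaussian source at every distortion above the filtering error, and that is asymptotically exact for every source as the distortion approaches this error. We also construct asymptotically optimal test channels (Theorem \ref{th:main}).

\noindent{\bf (R2)} We bound the limiting cost of causality and characterize when it is zero (Theorem \ref{th:gap}). For two scalar observations we solve the limiting program by water-filling over a conditional distribution (Corollary \ref{cor:two}). The cost can be positive even for a linear system (Example \ref{ex:one}).

\noindent{\bf (R3)} For stationary sources satisfying two uniform conditions on the posterior covariances, we obtain the high-resolution expansion over the infinite horizon (Theorem \ref{th:inf}). We verify these conditions for two non-Gaussian families (Proposition \ref{prop:classes}).

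\noindent{\it Comparison to prior art.} The Gaussian part of Theorem \ref{th:main} is, in substance, \cite[Theorem 1]{ss} in other coordinates, and we do not claim it as new. For one time step, the high-resolution part is a formula of the type proved in \cite{lz99}. With as many nonredundant observations as states, it reduces to the Shannon lower bound for the filter output, used for memoryless sources in \cite{eg,akg}. To our knowledge, the adapted program, its exactness for general causal problems, and its infinite-horizon limit are new. Localization to small cubes, which we use in the proofs, is a standard device of high-resolution theory.

{\bf Notation.} Logarithms are natural and $\z^t=(\z_0,\ldots,\z_t)$. We write $|X|$ for the determinant, $\|X\|$ for the operator norm and $\|X\|_F$ for the Frobenius norm. For a matrix with blocks indexed by time, $[X]_t$ is the leading principal submatrix with indices $0,\ldots,t$, and $X\oplus0$ is $X$ padded with zeros to the size required. For $X,Y\succ0$, with $Y$ indexed by $0,\ldots,t$, a Schur complement gives
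\begin{equation}\label{eq:schur}
X\succeq Y\oplus0\quad\Longleftrightarrow\quad[X^{-1}]_t\preceq Y^{-1}.
\end{equation}

\section{Problem statement}

Let $\x_0,\ldots,\x_n\in\mathbb R^p$ have an arbitrary joint law with finite second moments. The encoder observes
\begin{equation}\label{eq:sensor}
\z_t=\s_t+{\bf n}_t,\qquad \s_t=C_t\x_t,\qquad {\bf n}_t\sim\mathcal N(0,N_t),\quad N_t\succ0,
\end{equation}
where the ${\bf n}_t$ are independent of each other and of the hidden process. A {\it causal test channel} is a sequence of kernels ${\bf P}(dy_t|y^{t-1},z^t)$. Equivalently, each $\y^t$ is conditionally independent of $(\x^n,\z^n)$ given $\z^t$. As in \cite{ss}, the indirect NRDF is
\begin{equation}\label{eq:nrdf}
R_n(D)=\inf\Big\{I(\z^n;\y^n):\ \frac1{n+1}\sum_{t=0}^n\E\|\x_t-\y_t\|^2\le D\Big\},
\end{equation}
with the infimum over causal test channels. Its infinite-horizon version $R(D)$ is the infimum of $\limsup_n I(\z^n;\y^n)/(n+1)$ over causal test channels whose average distortion has limit superior at most $D$.

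\begin{remark}\label{rem:rank}(No rank condition is needed)
After the noise is whitened, the component of $\z_t$ orthogonal to the range of $\Cov(\s_t)$ is a constant plus noise independent of everything else. It serves only as private randomness, so deleting it does not change \eqref{eq:nrdf}. We therefore assume $\Cov(\s_t)\succ0$. We write $m_t$ for the dimension of $\z_t$ after this reduction, put $d=\sum_{t=0}^nm_t$, and exclude the trivial case $d=0$.
\end{remark}

\section{The nonlinear pre-filter}

Let $\bxi_t=\E[\x_t|\z^t]=f_t(\z^t)$ and $D^{\min}=\frac1{n+1}\sum_t\E\|\x_t-\bxi_t\|^2$. By the orthogonal decomposition of Wolf and Ziv \cite{wz}, for $D>D^{\min}$ the constraint in \eqref{eq:nrdf} is
\begin{equation}\label{eq:theta}
\sum_{t=0}^n\E\|\bxi_t-\y_t\|^2\le\frac d\theta,\qquad \theta\triangleq\frac{d}{(n+1)(D-D^{\min})}.
\end{equation}
High resolution means $D\downarrow D^{\min}$, that is, $\theta\to\infty$. Write $f^t=(f_0,\ldots,f_t)$, and let $J_t$ be the Jacobian of $f_t$ with respect to the whole vector $z^t$. When no argument is shown, functions are evaluated at $\z^t$. The finite-horizon results use only the following properties.

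\begin{definition}\label{def:reg}(Regular pair)
A square-integrable pair $(\x^n,\z^n)$ is {\it regular} if, for every $t$:
\begin{itemize}
\item[(i)] $\z^t$ has a positive continuous density $p_t$ and finite differential entropy;
\item[(ii)] $f_t$ is continuously differentiable and $f^t$ is injective;
\item[(iii)] there is a function $\ell_t\ge1$, constant on each unit cube of the integer lattice, such that $\E\log\ell_t<\infty$ and, for $a,b$ in the same cube,
\[
\|J_t(a)\|_F^2\le\ell_t,\qquad \|a-b\|^2\le\ell_t\|f^t(a)-f^t(b)\|^2,\qquad p_t(a)\le\ell_t\,p_t(b).
\]
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:reg}(Regularity is automatic)
Every model \eqref{eq:sensor}, reduced as in Remark \ref{rem:rank}, is regular. With $N=N_0\oplus\cdots\oplus N_t$,
\begin{equation}\label{eq:hn}
J_t(a)=\Cov(\x_t,\s^t\,|\,\z^t=a)\,N^{-1}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\varphi$ be the $\mathcal N(0,N)$ density. Let $G(a)$ stand for $\exp\{c(1+\|a\|^2)\}$, where the constant $c$ may change between occurrences. We have $p_t(a)=\E\varphi(a-\s^t)$ and $f_t(a)=\E[\x_t\varphi(a-\s^t)]/p_t(a)$. Hence $1/G(a)\le p_t(a)\le c$, which gives (i). Differentiation under the expectation gives \eqref{eq:hn}, a form of the Hatsell--Nolte identity \cite{hn}. Since $\varphi$ and $\nabla\varphi$ are bounded, $J_t$ is continuous and $\|J_t(a)\|\le c/p_t(a)^2\le G(a)$.

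Choose $r$ so that the event $E=\{\|\s^t\|\le r\}$ has positive probability and $\Cov(\s_t|E)\succ0$. On $E$, the density of the posterior relative to the prior is at least $1/G(a)$. A variance is a minimum over centers, so $\Cov(\s_t|\z^t=a)\succeq I/G(a)$.

By \eqref{eq:hn}, the map $a_t\mapsto N_t^{-1}C_tf_t(a)$ has derivative $N_t^{-1}\Cov(\s_t|\z^t=a)N_t^{-1}\succeq I/G(a)$. It is therefore strictly monotone, and $f^t$ is injective by induction on $t$. For $a,b$ in one cube, the same bound gives
\[
\|a_t-b_t\|\le G(a)\|f_t(a)-f_t(a^{t-1},b_t)\|\le G(a)\big(\|f_t(a)-f_t(b)\|+\|a^{t-1}-b^{t-1}\|\big).
\]
By induction, (iii) holds with $\ell_t$ equal to $G$ at a corner of the cube. Finally, $\E\log\ell_t<\infty$ because $\E\|\z^t\|^2<\infty$.
\end{IEEEproof}

The Gaussian models of \cite[Theorem 1]{ss} are regular even when $N_t$ is singular. There $\z^n$ is a nondegenerate Gaussian vector, $f_t$ is affine, and the Kalman gains have full column rank.

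\section{Characterization and optimal solutions: finite time horizon}

The decision variable is the precision with which the decoder knows $\z^t$ at time $t$. It can only grow, and it can depend only on what has been observed.

\begin{definition}(Precision schedules)
A {\it schedule} is a sequence of measurable matrix functions $V_t=V_t(\z^t)\succeq0$, of size $m_0+\cdots+m_t$, whose increments $\Delta_0=V_0$ and $\Delta_t=V_t-V_{t-1}\oplus0$ are positive semidefinite. Let $\cV$ be the set of schedules and $\cV_+$ the subset with all $V_t\succ0$. For $V\in\cV_+$, put
\[
\cD(V)=\sum_{t=0}^n\E\tr(J_tV_t^{-1}J_t\T).
\]
\end{definition}

Let $\Sigma_t=\Cov(\z^t)$. By \eqref{eq:schur}, $\Sigma^{-1}=(\Sigma_t^{-1})_t$ is a schedule. Define
\begin{align}
\Psi_n(D)&=h(\z^n)-\frac d2\log(2\pi e)+\inf_{\substack{V\in\cV\\ \cD(\Sigma^{-1}+V)\le d/\theta}}\frac12\E\log|\Sigma_n^{-1}+V_n|,\label{eq:psi}\\
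\Lambda&=\inf_{\substack{V\in\cV_+\\ \cD(V)\le d}}\frac12\E\log|V_n|.\label{eq:lambda}
\end{align}
The second program does not involve $D$. By \eqref{eq:schur}, it is convex in the variables $P_t=V_t^{-1}$, whose constraints are $[P_t]_{t-1}\preceq P_{t-1}$ and a linear distortion bound.

Put $\ell=\sum_t\ell_t$ and $H=\sum_t(J_t\T J_t\oplus0)$. Definition \ref{def:reg} gives $I/\ell\preceq H\preceq\ell I$, and \eqref{eq:schur} gives
\[
\sum_t\tr(J_tV_t^{-1}J_t\T)\ge\tr(HV_n^{-1})\ge\tr(V_n^{-1})/\ell.
\]
Thus $\cD(V)<\infty$ implies $\E\log^+\|V_n^{-1}\|<\infty$. So $\E\log|V_n|$ is well defined in $(-\infty,\infty]$, and if it is finite then $\E\log^+\|V_n\|<\infty$. Rescaling $V$ by $\cD(V)/d$, and using $\log u\le u-1$, gives
\begin{align}
\frac12\E\log|V_n|&\ge\Lambda-\frac d2\log\frac{\cD(V)}d\qquad(V\in\cV_+,\ \cD(V)<\infty),\label{eq:scale}\\
\Lambda&=\inf_{V\in\cV_+,\ \cD(V)<\infty}\mathcal L(V),\qquad \mathcal L(V)\triangleq\frac12\big(\E\log|V_n|+\cD(V)-d\big).\label{eq:lagr}
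\end{align}

\begin{theorem}\label{th:main}(Characterization of the indirect NRDF)
Let $(\x^n,\z^n)$ be regular. In particular, $\x^n$ may be any square-integrable process observed through \eqref{eq:sensor}, reduced as in Remark \ref{rem:rank}.

\noindent{\bf (1)} If the pair is jointly Gaussian, then $R_n(D)=\Psi_n(D)$ for every $D>D^{\min}$.

\noindent{\bf (2)} In general, $\Lambda$ is finite and, as $D\downarrow D^{\min}$,
\begin{equation}\label{eq:main}
R_n(D)=\Psi_n(D)+o(1)=h(\z^n)+\frac d2\log\frac{\theta}{2\pi e}+\Lambda+o(1).
\end{equation}

\noindent{\bf (3)} For every $\gamma>0$ there are a mesh $\eta>0$ and a schedule $W\in\cV_+$ with the following properties. Each $W_t$ depends only on $\q^t$, where $\q_t=\lfloor\z_t/\eta\rfloor$. For all $D$ close enough to $D^{\min}$, the test channel
\begin{equation}\label{eq:real}
{\bf u}_t=(\theta\Delta_t)^{1/2}\z^t+{\bf v}_t,\qquad
\tilde\z^{(t)}=(\theta W_t)^{-1}\sum_{s\le t}\big((\theta\Delta_s)^{1/2}{\bf u}_s\oplus0\big),\qquad
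\y_t=f_t\big(\Pi_t\tilde\z^{(t)}\big)
\end{equation}
is feasible and has rate at most $R_n(D)+\gamma$. Here $\Delta_t$ are the increments of $W$, the ${\bf v}_t$ are independent standard Gaussian vectors, and $\Pi_t$ is the projection onto the closed cube indexed by $\q^t$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

\begin{remark}(Recovery of \cite[Theorem 1]{ss})
For a Gauss-Markov model, $J_t$ is constant and deterministic schedules suffice. Put $P_t=(\Sigma_t^{-1}+V_t)^{-1}$ and $P_t^-=(\Sigma_t^{-1}+V_{t-1}\oplus0)^{-1}$. The covariances of \cite{ss} are $\Sigma^{\bxi}_{t|t}=J_tP_tJ_t\T$ and $\Sigma^{\bxi}_{t|t-1}=J_tP_t^-J_t\T$. The expression minimized in \eqref{eq:psi}, constants included, equals
\[
\frac12\sum_t\log\frac{|P_t^-|}{|P_t|}\ \ge\ \frac12\sum_t\log\frac{|\Sigma^{\bxi}_{t|t-1}|}{|\Sigma^{\bxi}_{t|t}|},
\]
where the last determinants are taken on the range of $J_t$. The inequality is data processing. It is an equality for increments $\Delta_t=J_t\T XJ_t$ with $X\succeq0$, and these reach every $\Sigma^{\bxi}_{t|t}\preceq\Sigma^{\bxi}_{t|t-1}$ of finite rate. Thus \eqref{eq:psi} becomes the program of \cite{ss}.
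\end{remark}

We next compare $R_n(D)$ with the ordinary rate distortion function $R_n^{\rm nc}(D)$ of the filter output $\bxi^n$, obtained by minimizing under \eqref{eq:theta} without causality.

\begin{theorem}\label{th:gap}(The cost of causality at high resolution)
For a regular pair, let $\Lambda^{\rm nc}=\frac12\E\log|H|$. Then
\begin{equation}\label{eq:gap}
0\le\lim_{D\downarrow D^{\min}}\big(R_n(D)-R_n^{\rm nc}(D)\big)=\Lambda-\Lambda^{\rm nc}\le\frac d2\log\frac{p(n+1)}d.
\end{equation}
The limit is zero if and only if, for every $t$, $[H^{-1}]_t$ is almost surely a function of $\z^t$. This holds for Gaussian pairs, and also when $m_t=p$ for all $t$.
\end{theorem}
\begin{IEEEproof}
The constant $\Lambda^{\rm nc}$ is finite because $I/\ell\preceq H\preceq\ell I$. For $V\in\cV_+$ let $X_t=V_t^{-1}-[V_n^{-1}]_t$, which is positive semidefinite by \eqref{eq:schur}. Then
\begin{equation}\label{eq:excess}
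2\big(\mathcal L(V)-\Lambda^{\rm nc}\big)=\E\big[\tr(HV_n^{-1})-\log|HV_n^{-1}|-d\big]+\sum_t\E\tr(J_tX_tJ_t\T).
\end{equation}
All the integrands are nonnegative, so $\Lambda\ge\Lambda^{\rm nc}$.

For the upper bound take $V_t=\sum_{s\le t}(J_s\T J_s\oplus0)\succ0$. Then $V_n=H$ and $J_tV_t^{-1}J_t\T\preceq I_p$, so $\cD(V)\le p(n+1)$, and \eqref{eq:scale} applies. (These traces are block versions of the online leverage scores of \cite{cmp}.) The two bounds on $\Lambda$ do not use Theorem \ref{th:main}.

If each $[H^{-1}]_t$ is a function of $\z^t$, then $V_t=([H^{-1}]_t)^{-1}$ is a schedule by \eqref{eq:schur}, and it makes \eqref{eq:excess} zero. Conversely, suppose $\Lambda=\Lambda^{\rm nc}$. Along a subsequence of a minimizing sequence, $V_n\to H$ and $J_tX_tJ_t\T\to0$ almost surely. By Definition \ref{def:reg}(iii), the last block column of $J_t$ has full column rank. Since $[X_t]_{t-1}\preceq X_{t-1}$, induction on $t$ gives $X_t\to0$. So $[H^{-1}]_t$ is an almost sure limit of the functions $V_t^{-1}$ of $\z^t$.

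For Gaussian pairs $H$ is constant. If all $m_t=p$, the Jacobian $J$ of $f^n$ is square and block lower triangular, and $[H^{-1}]_t=([J]_t\T[J]_t)^{-1}$ is a function of $\z^t$.

Finally, regard $(\bxi^n,\z^n)$ as a regular pair with a single time step. Its NRDF is $R_n^{\rm nc}$ because $f^n$ is injective, and its constant \eqref{eq:lambda} is $\Lambda^{\rm nc}$ by the criterion just proved. Applying \eqref{eq:main} to both problems gives the limit in \eqref{eq:gap}.
\end{IEEEproof}

\begin{corollary}\label{cor:two}(Solution for two scalar observations)
Consider a regular pair with $n=1$ and $m_0=m_1=1$. Let $a=\|J_0\|^2$, let $b$ be the squared norm of the second column of $J_1$, and let $S=|J_1\T J_1|/b$. Define the water level $\nu=\nu(\z_0)$ by
\begin{equation}\label{eq:water}
\E[(\nu-S)^+\,|\,\z_0]=a.
\end{equation}
Then
\[
\Lambda=\tfrac12\E\log\big(b\max\{\nu,S\}\big),\qquad\Lambda^{\rm nc}=\tfrac12\E\log\big(b(a+S)\big).
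\]
The optimal schedule is unique up to null sets. Its increment $\Delta_1$ has rank two if $S>\nu$ and rank one otherwise.
\end{corollary}
\begin{IEEEproof}
Write $V_1^{-1}$ as the covariance of $(\epsilon_0,k\epsilon_0+\epsilon_1)$, where $\epsilon_0,\epsilon_1$ are independent with variances $1/\sigma$ and $1/\tau$. The schedule constraint is $\sigma\ge V_0$, and $|V_1|=\sigma\tau$. Minimizing $\tr(J_1V_1^{-1}J_1\T)$ over $k$ leaves $S/\sigma+b/\tau$. Hence the pointwise minimizers in \eqref{eq:lagr} are $\tau=b$ and $\sigma=\max\{V_0,S\}$. Given $\z_0$, the remaining objective has derivative $(\E[(V_0-S)^+|\z_0]-a)/(2V_0^2)$ in $V_0$. Since $a>0$, its unique minimizer is $\nu$. By \eqref{eq:water} this schedule has $\cD(V)=2$, which gives $\Lambda$. Also $|H|=b(a+S)$ and $|\Delta_1|=b(\sigma-\nu)$.
\end{IEEEproof}

\section{Characterization and optimal solutions: infinite time horizon}

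Let $\{\x_t:t\in\mathbb Z\}$ be stationary and square-integrable, with $C_t=C\in\mathbb R^{m\times p}$ of full row rank and, after whitening, $N_t=I$. Coding starts at time $0$, and the encoder sees only $\z_0,\z_1,\ldots$. Put
\[
D^{\min}_\infty=\E\big\|\x_0-\E[\x_0|\z_{-\infty}^0]\big\|^2,\qquad \bar h=h(\z_0|\z_{-\infty}^{-1})=\lim_n\frac{h(\z^n)}{n+1}.
\]
In $R(D)$ the horizon tends to infinity before the resolution does. To exchange these limits we assume that there are $c_*>0$ and a summable sequence $(c_j)$ such that, for all $M\ge j\ge0$ and all $a$,
\begin{itemize}
\item[{\bf (C1)}] $\|\Cov(\x_0,\s_{-j}\,|\,\z_{-M}^0=a)\|\le c_j$;
\item[{\bf (C2)}] $\Cov(\s_{-M}^0\,|\,\z_{-M}^0=a)\succeq c_*I$.
\end{itemize}
Conditionally on the past $\z^-=\z_{-\infty}^{-1}$, the pair $(\x^n,\z^n)$ is again of the form \eqref{eq:sensor}. Let $\Lambda_n(\z^-)$ be its constant \eqref{eq:lambda}, and let $\bar\Lambda_n=\E\Lambda_n(\z^-)$.

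\begin{theorem}\label{th:inf}(Asymptotic characterization)
Under (C1) and (C2), the limit $\lambda=\lim_n\bar\Lambda_n/(n+1)$ exists, is finite, and equals $\sup_n\bar\Lambda_n/(n+1)$. As $D\downarrow D^{\min}_\infty$,
\begin{equation}\label{eq:inf}
R(D)=\bar h+\frac m2\log\frac{m}{2\pi e\,(D-D^{\min}_\infty)}+\lambda+o(1).
\end{equation}
The test channels in the definition of $R(D)$ are not required to be time-invariant.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:inf}.
\end{IEEEproof}

\begin{proposition}\label{prop:classes}(Sufficient conditions)
Conditions (C1) and (C2) hold for each of the following stationary sources.
\begin{itemize}
\item[(i)] $\x_{t+1}=A\x_t+{\bf w}_t$, where $A$ has spectral radius below one and the ${\bf w}_t$ are i.i.d.\ with density $e^{-U}$, with $U$ twice continuously differentiable and $0\prec\alpha I\preceq\nabla^2U\preceq\beta I$.
\item[(ii)] $\x_t=\mu({\bf k}_t)+{\bf w}_t$, where $({\bf k}_t)$ is a finite Markov chain with all transition probabilities positive and $({\bf w}_t)$ is independent, nondegenerate white Gaussian noise.
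\end{itemize}
\end{proposition}
\begin{IEEEproof}
(i) First start the recursion from $\x_{-T}=0$, with $T>M$. The posterior density of $\x_{-T+1}^0$ is proportional to $e^{-\Phi}$, where
\[
\Phi(x)=\sum_{t=-T}^{-1}U(x_{t+1}-Ax_t)+\frac12\sum_{t=-M}^0\|a_t-Cx_t\|^2.
\]
Its Hessian is block tridiagonal and lies between $\alpha'I$ and $\beta'I$, where $\alpha'=\alpha/(\sum_{j\ge0}\|A^j\|)^2$ and $\beta'=\beta(1+\|A\|)^2+\|C\|^2$. By the Cram\'er--Rao inequality the posterior covariance is at least $I/\beta'$, which gives (C2).

For (C1) we follow the weighted estimate of Helffer and Sj\"ostrand \cite{hs}. Let $X_\tau$ be the stationary diffusion $dX=-\nabla\Phi(X)\,d\tau+\sqrt2\,dB$, with semigroup $Q_\tau$. The identity $\Cov(g_1,g_2)=\int_0^\infty\E\langle\nabla g_1,\nabla Q_\tau g_2\rangle d\tau$ \cite{bgl}, applied to linear functions, shows that the posterior covariance is $\int_0^\infty\E Y_\tau\,d\tau$, where $\dot Y=-\nabla^2\Phi(X_\tau)Y$ and $Y_0=I$. Let $\Gamma$ be block diagonal with blocks $e^{\rho t}I$, and choose $\rho>0$ with $2\beta'(e^\rho-1)\le\alpha'/2$. Tridiagonality gives $\|\Gamma\nabla^2\Phi\,\Gamma^{-1}-\nabla^2\Phi\|\le\alpha'/2$, so $\|\Gamma Y_\tau\Gamma^{-1}\|\le e^{-\alpha'\tau/2}$. This yields (C1) with $c_j=2\|C\|e^{-\rho j}/\alpha'$.

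As $T\to\infty$, $\x_{-M}^0$ converges in $L^2$ to the stationary vector. The likelihood is positive, bounded and continuous, so the posterior covariances converge and both bounds persist.

(ii) Given the chain and the observations, the $\x_t$ are independent Gaussian vectors with a fixed positive definite covariance. Each mean is a function of ${\bf k}_t$ plus a function of $a_t$. Given only the observations, $({\bf k}_t)$ is an inhomogeneous Markov chain whose kernels have Dobrushin coefficient at most $1-p_{\min}/p_{\max}$, where $p_{\min}$ and $p_{\max}$ are the extreme transition probabilities \cite[Section 4.3]{cmr}. The law of total covariance gives both conditions.
\end{IEEEproof}

For Gaussian systems with $m<p$, the closed form from \cite{kh} examined in \cite[Example 2]{ss} involves the determinant of a singular matrix and stays bounded at high resolution. Theorem \ref{th:inf} gives the true behavior.

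\begin{corollary}(Closed form for Gauss-Markov processes)
In Proposition \ref{prop:classes}(i) let ${\bf w}_t$ be centered Gaussian. Write the steady-state Kalman filter as $\bxi_t=A\bxi_{t-1}+B{\bf e}_t$, with ${\bf e}_t\sim\mathcal N(0,I_m)$, and let $G(\omega)=(I-Ae^{i\omega})^{-1}B$. As $D\downarrow D_\infty^{\min}$,
\[
R(D)=\frac m2\log\frac{m}{D-D^{\min}_\infty}+\frac1{4\pi}\int_{-\pi}^{\pi}\log|G(\omega)^*G(\omega)|\,d\omega+o(1).
\]
\end{corollary}
\begin{IEEEproof}
Let $G_n$ be the block lower triangular Toeplitz matrix with blocks $A^jB$. Theorem \ref{th:gap} and the linear change of variables from $\z^n$ to ${\bf e}^n$ give $(n+1)\bar h+\bar\Lambda_n=\frac d2\log(2\pi e)+\frac12\log|G_n\T G_n|$. Since $A$ is stable and $B$ has full column rank, $G_n\T G_n$ and its inverse are bounded uniformly in $n$. This matrix differs from the block Toeplitz matrix with symbol $G^*G$ by a matrix of rank at most $p$. Szeg\H{o}'s theorem \cite{gc} gives the integral.
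\end{IEEEproof}

\section{An example}

\begin{example}\label{ex:one}(A linear system with a positive cost of causality)
Let $n=1$, $C_t=[1\ \ 0]$ and $N_t=1$. Let $\x_0$ be uniform on $\{-1,1\}^2$, and let
\[
\x_1=\begin{bmatrix}1&0\\1&0\end{bmatrix}\x_0+{\bf w}_0,
\]
with ${\bf w}_0\sim\mathcal N(0,I_2)$ independent of $\x_0$. Only the initial state departs from the model of \cite{ss}. With $\tau=\tanh(z_0+z_1/2)$ and $v=1-\tau^2$, we have $f_0=(\tanh z_0,\,0)$ and $f_1=((\tau+z_1)/2,\,\tau)$. In the notation of Corollary \ref{cor:two},
\[
a=\frac1{\cosh^4z_0},\qquad J_1=\begin{bmatrix}v/2&(v+2)/4\\ v&v/2\end{bmatrix},\qquad S=\frac{4v^2}{4v^2+(v+2)^2}.
\]
The entry $[H^{-1}]_0=1/(a+S)$ depends on $z_1$. By Theorem \ref{th:gap}, $R_1(D)-R_1^{\rm nc}(D)$ has a strictly positive limit.

Moreover, \eqref{eq:water} gives $\nu\le a+\E[S|\z_0]$, which tends to zero as $z_0\to\infty$, whereas $S=4/13$ on the line $z_1=-2z_0$. So $S>\nu$ with positive probability. On that event the optimal increment $\Delta_1$ has rank two, although the sensor is scalar: a surprising observation makes the encoder refine its description of the previous one. For a Gaussian source, the optimal schedule $V_t=([H^{-1}]_t)^{-1}$ always has increments of rank $m_t$.
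\end{example}

\section{Conclusions and open questions}

At high resolution, the log-determinant characterization of the finite-horizon indirect NRDF extends to every square-integrable source observed through \eqref{eq:sensor}. Its coefficients become posterior covariances and its variables become adapted processes. This adaptedness produces a limiting cost of causality that Gaussian models do not exhibit.

For non-Gaussian sources we have not determined the NRDF at a fixed distortion or the speed of convergence in \eqref{eq:main}. Our infinite-horizon theorem requires stationarity, so it does not cover unstable dynamics.

\appendices

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\subsection{The Gaussian case}

Up to a constant, $\z_t=M_t\z^{t-1}+{\bf e}_t$, with ${\bf e}_t$ independent of $\z^{t-1}$. Define the affine map
\[
\mathcal P_t(P)=\begin{bmatrix}I\\M_t\end{bmatrix}P\begin{bmatrix}I\\M_t\end{bmatrix}\T+\big(0\oplus\Cov({\bf e}_t)\big),\qquad\mathcal P_0=\Sigma_0.
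\]
Block inversion gives $\mathcal P_t(P)^{-1}=\Sigma_t^{-1}+(P^{-1}-\Sigma_{t-1}^{-1})\oplus0$. Under the substitution $P_t=(\Sigma_t^{-1}+V_t)^{-1}$, the condition $V\in\cV$ therefore becomes $0\prec P_t\preceq\mathcal P_t(P_{t-1})$. The objective in \eqref{eq:psi}, constants included, becomes $\frac12\E\log(|\Sigma_n|/|P_n|)$.

Given a feasible test channel of finite rate, put $P_t=\E\Cov(\z^t|\y^t)$. By causality ${\bf e}_t$ is independent of $(\z^{t-1},\y^{t-1})$, so $P_t\preceq\mathcal P_t(P_{t-1})$. The Gaussian entropy bound gives $I(\z^n;\y^n)\ge\frac12\log(|\Sigma_n|/|P_n|)$. Hence $P_n\succ0$, and then all $P_t\succ0$. Also $\tr(J_tP_tJ_t\T)\le\E\|\bxi_t-\y_t\|^2$. Thus $R_n\ge\Psi_n$.

Conversely, $J_t$ is constant, so replacing a feasible $P_t$ by $\E P_t$ preserves the constraints. By Jensen's inequality it does not increase the objective. For a deterministic schedule, take ${\bf u}_t=\Delta_t^{1/2}\z^t+{\bf v}_t$ and $\y_t=\E[\bxi_t|{\bf u}^t]$. Then $\Cov(\z^t|{\bf u}^t)=P_t$, the distortion constraint holds, and $I(\z^n;\y^n)\le I(\z^n;{\bf u}^n)=\frac12\log(|\Sigma_n|/|P_n|)$. This proves (1).

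\subsection{Approximation of schedules}\label{app:approx}

The constant $\Lambda$ is finite by the two bounds proved in Theorem \ref{th:gap}. From now on $\eta=2^{-k}$ with $k\ge0$, and a {\it cell} is the cube of side $\eta$ indexed by a value of $\q^t$. Define the schedule $B_t=\sum_{s\le t}(\ell_sI\oplus0)$, where the $s$th identity has size $m_0+\cdots+m_s$. It is constant on cells, and
\begin{equation}\label{eq:B}
\ell_tI\preceq B_t\preceq\ell I,\qquad \tr(J_tX^{-1}J_t\T)\le1/\varepsilon\quad\text{whenever }X\succeq\varepsilon B_t.
\end{equation}
We claim that for every $\gamma>0$ there is a schedule $W=\varepsilon B+V'$, with $V'\in\cV$ bounded and constant on the cells of some mesh, such that
\begin{equation}\label{eq:W}
\cD(W)<d,\qquad\tfrac12\E\log|W_n|<\Lambda+\gamma.
\end{equation}
Start from $V\in\cV_+$ satisfying both inequalities, obtained by slightly enlarging a nearly optimal schedule. Each of the following operations preserves them.
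\begin{itemize}
\item Add $\varepsilon B$ with $\varepsilon$ small. This decreases $\cD$. The expected log-determinant converges as $\varepsilon\downarrow0$, since $d\log(\|V_n\|+\ell)$ is an integrable upper bound.
\item Replace each increment $\Delta_t$ of $V$ by $\Delta_t1\{\|\Delta_t\|\le M\}$ with $M$ large. The determinant does not increase, and $\cD$ converges by \eqref{eq:B} and bounded convergence.
\item Replace each truncated increment by its conditional expectation given $\q^t$, with $\eta$ small. These matrices are positive semidefinite and bounded, and they converge almost surely as $\eta\to0$. Both functionals converge by dominated convergence.
\end{itemize}

The expansion of $\Psi_n$ follows. If $V$ is feasible in \eqref{eq:psi}, then \eqref{eq:scale} gives $\frac12\E\log|\Sigma_n^{-1}+V_n|\ge\Lambda+\frac d2\log\theta$. In the other direction, $V=\theta W$ is feasible and
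\[
\log|\Sigma_n^{-1}+\theta W_n|\le d\log\theta+\log|W_n|+\tr(\Sigma_n^{-1})/(\varepsilon\theta).
\]

\subsection{Achievability}

The quantity $H(\q^n)+d\log\eta$ equals $-\E\log\bar p(\z^n)$, where $\bar p$ is the average of $p_n$ over the cell. Since $\bar p\to p_n$ pointwise and $|\log(\bar p/p_n)|\le\log\ell_n$, the entropy $H(\q^n)$ is finite and
\begin{equation}\label{eq:renyi}
H(\q^n)+d\log\eta\to h(\z^n)\qquad(\eta\to0).
\end{equation}
Take $W$ as in \eqref{eq:W}, refine the mesh until the left side of \eqref{eq:renyi} is at most $h(\z^n)+\gamma$, and use \eqref{eq:real}. This channel is causal because $\y^t$ is a function of $(\z^t,{\bf v}^t)$.

We have $\tilde\z^{(t)}=\z^t+\theta^{-1/2}{\bf g}_t$, where ${\bf g}_t$ does not depend on $\theta$ and is $\mathcal N(0,W_t^{-1})$ given $\z^n$. Projection onto the cell does not increase the distance to $\z^t$. So $\theta\|\bxi_t-\y_t\|^2\le\ell_t\|{\bf g}_t\|^2$, and the right side has mean at most $d/\varepsilon$. Almost surely $\z^t$ is interior to its cell, and then $\theta\|\bxi_t-\y_t\|^2\to\|J_t{\bf g}_t\|^2$. By dominated convergence,
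\[
\theta\sum_t\E\|\bxi_t-\y_t\|^2\to\cD(W)<d.
\]
Hence \eqref{eq:theta} holds for large $\theta$.

Given $\q^n$, the vector $\tilde\z^{(n)}$ is a sufficient statistic of the linear Gaussian measurements ${\bf u}^n$. Therefore
\begin{equation}\label{eq:rate}
I(\z^n;\y^n)\le I(\z^n;\q^n,{\bf u}^n)=H(\q^n)+h(\tilde\z^{(n)}|\q^n)+\frac d2\log\frac\theta{2\pi e}+\frac12\E\log|W_n|.
\end{equation}
Bound the conditional entropy of each coordinate of $\tilde\z^{(n)}$ by its cross entropy with the density $e^{-\mathrm{dist}(\cdot,\mathcal I)/\sigma}/(\eta+2\sigma)$. Here $\mathcal I$ is the corresponding side of the cell and $\sigma=\theta^{-1/4}$. Since $W_n\succeq\varepsilon I$,
\begin{equation}\label{eq:box}
h(\tilde\z^{(n)}|\q^n)\le d\log(\eta+2\theta^{-1/4})+d\,\varepsilon^{-1/2}\theta^{-1/4}=d\log\eta+o(1).
\end{equation}
The rate is thus at most $h(\z^n)+\frac d2\log\frac\theta{2\pi e}+\Lambda+2\gamma+o(1)$. Since $\gamma$ is arbitrary, (2) and (3) will follow from the matching converse.

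\subsection{Converse}

Fix $\eta$ and $\varepsilon\in(0,1)$. Consider any causal test channel of finite rate that satisfies \eqref{eq:theta}. All error bounds below are independent of this channel.

{\it Step 1: revealing the cell costs $o(1)$.} Choose finitely many compact subsets of distinct cells, with total probability as close to one as desired. Their images under the continuous injection $f^n$ are at positive distance from each other. By \eqref{eq:theta} and Chebyshev's inequality, choosing the image nearest to $\y^n$ recovers $\q^n$ with error probability arbitrarily small for large $\theta$. If $E$ is the error event, a cross-entropy bound on $E$ gives
\[
H(\q^n|\y^n)\le H(1_E)+\E\big[1_E\log(1/\Pr(\q^n))\big].
\]
Since $H(\q^n)<\infty$, it follows that $H(\q^n|\y^n)\to0$ as $\theta\to\infty$.

Define the following functions of $\q^t$:
\[
P_t=\theta\,\E\big[\Cov(\z^t|\y^t,\q^t)\,\big|\,\q^t\big],\qquad
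\delta_t=\theta\,\E\big[\|\bxi_t-\y_t\|^2\,\big|\,\q^t\big],\qquad
e_t=\theta\,\E\big[\|\bxi^t-\y^t\|^2\,\big|\,\q^t\big].
\]
Then $\sum_t\E\delta_t\le d$ and $\E e_t\le d$. The Gaussian entropy bound gives
\begin{equation}\label{eq:conv}
I(\z^n;\y^n)\ge h(\z^n)+\frac d2\log\frac\theta{2\pi e}-\frac12\E\log|P_n|-H(\q^n|\y^n).
\end{equation}
In particular, $P_n\succ0$ on every cell. The trace of a covariance is half the mean squared distance between two independent copies. Applying this conditionally on $(\y^t,\q^t)$, with Definition \ref{def:reg}(iii), gives
\begin{equation}\label{eq:trace}
\tr P_t\le\ell_te_t.
\end{equation}

{\it Step 2: constructing a schedule.} For $t\ge1$, let $\kappa_t$ be the product of the ratios $\sup p_t/\inf p_t$ and $\sup p_{t-1}/\inf p_{t-1}$ over the cells $\q^t$ and $\q^{t-1}$. Then $1\le\kappa_t\le\ell_t\ell_{t-1}$, and $\E\log\kappa_t\to0$ as $\eta\to0$.

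By causality, $\z_t$ and $\y^{t-1}$ are independent given $\z^{t-1}$. So the law of $(\z^{t-1},\y^{t-1})$ given $\q^t$ has density
\[
\Pr(\q_t|\z^{t-1})/\Pr(\q_t|\q^{t-1})\le\kappa_t
\]
relative to its law given $\q^{t-1}$. The estimate $\E[\z^{t-1}|\y^{t-1},\q^{t-1}]$ is still available at time $t$, and therefore $[P_t]_{t-1}\preceq\kappa_tP_{t-1}$. It follows that all $P_t$ are positive definite and, by \eqref{eq:schur}, that
\[
V_t=\kappa_1\cdots\kappa_tP_t^{-1}+\varepsilon B_t
\]
is a schedule in $\cV_+$.

{\it Step 3: its distortion.} Let $\omega_t$ be the oscillation of $J_t$ on the cell, in operator norm. For a fixed point $a$ of the cell, $z\mapsto f_t(z)-J_t(a)z$ is $\omega_t$-Lipschitz there. The triangle inequality for conditional standard deviations and \eqref{eq:trace} give
\[
\sqrt{\tr(J_t(a)P_tJ_t(a)\T)}\le\sqrt{\delta_t}+\omega_t\sqrt{\ell_te_t}.
\]
Since $V_t^{-1}\preceq P_t$, on cells with $\omega_t^2\ell_t\le\varepsilon^2$ we have $\tr(J_tV_t^{-1}J_t\T)\le(1+\varepsilon)\delta_t+2\varepsilon e_t$. On the other cells we use \eqref{eq:B}. Hence
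\begin{equation}\label{eq:dv}
\cD(V)\le\big(1+(2n+3)\varepsilon\big)d+\frac1\varepsilon\sum_t\Pr(\omega_t^2\ell_t>\varepsilon^2).
\end{equation}
The probabilities tend to zero as $\eta\to0$, because $J_t$ is continuous.

{\it Step 4: its determinant.} By \eqref{eq:B} and \eqref{eq:trace}, $V_n\preceq\kappa_1\cdots\kappa_n(1+\varepsilon\ell^2e_n)P_n^{-1}$. Using $\log(1+uv)\le\log(1+u)+v$ for $u,v\ge0$, we obtain
\[
-\E\log|P_n|\ge\E\log|V_n|-d\sum_{t\ge1}\E\log\kappa_t-d\,\E\log(1+\sqrt\varepsilon\,\ell^2)-d^2\sqrt\varepsilon.
\]
Insert this in \eqref{eq:conv}, and bound $\E\log|V_n|$ by \eqref{eq:scale} and \eqref{eq:dv}. Let $\theta\to\infty$, then $\eta\to0$, and then $\varepsilon\to0$. The result is
\[
\liminf_{\theta\to\infty}\Big(R_n(D)-h(\z^n)-\frac d2\log\frac\theta{2\pi e}\Big)\ge\Lambda,
\]
which completes the proof.

\section{Proof of Theorem \ref{th:inf}}\label{app:inf}

In this appendix $\bxi_t=\E[\x_t|\z_{-\infty}^t]$, $\delta=D-D_\infty^{\min}$, $L=n+1$ and $d=mL$. For every causal test channel, $\E\|\x_t-\y_t\|^2=D_\infty^{\min}+\E\|\bxi_t-\y_t\|^2$.

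Let $f_t^M(\z_{-M}^{-1},a)=\E[\x_t|\z_{-M}^{-1},\z_0^t=a]$. For fixed $a$, the first and second posterior moments are ratios of the form
\[
\E[g\,\varphi(a-\s_0^t)\,|\,\z_{-M}^{-1}]\,/\,\E[\varphi(a-\s_0^t)\,|\,\z_{-M}^{-1}]
\]
with $g$ integrable. They converge almost surely as $M\to\infty$ by martingale convergence. So the bounds (C1) and (C2) hold for the source conditioned on $\z^-$, first for rational $a$ and then for all $a$ by continuity. Likewise, the equi-Lipschitz functions $f_t^M(\z_{-M}^{-1},\cdot)$ almost surely converge pointwise to the filter $f_t^\infty$ of that source. From now on $J_t$ is the Jacobian of $f_t^\infty$.

The map from $\z^n$ to $\hat\s=(C\bxi_t)_{t=0}^n$ is injective, as in Lemma \ref{lem:reg}. Its Jacobian is block triangular with diagonal blocks at least $c_*I$, so it has determinant at least $c_*^d$. Together with (C1) and \eqref{eq:gap}, this bounds $\Lambda_n(\z^-)/L$ above and below by constants.

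Since $J_t$ is bounded, the identity can replace $B_t$ in Appendix \ref{app:approx}. By dominated convergence we may also take $\varepsilon$ rational, and take the increments of $V'$ rational and supported on finitely many cells. Thus $\Lambda_n(\z^-)$ is the infimum of the conditional Lagrangian \eqref{eq:lagr} over a fixed countable family of bounded schedules with bounded inverses. In particular, it is measurable.

\subsection{Converse}

Fix $n$ and put $\theta=m/\delta$. Take a feasible test channel of rate at most $R(D)+\delta$, and split time into blocks of length $L$. Assign to each block the cost
\[
I(\z_{\rm block};\y_{\rm block}\,|\,\text{all earlier }\z)+\frac\theta2\sum_{t\in{\rm block}}\E\|\bxi_t-\y_t\|^2.
\]
By the chain rule the information terms sum to at most the total mutual information. So some block has cost at most $L(R(D)+2\delta)+d/2$. Shift this block to $0,\ldots,n$, and let $\phi_\theta(\z^-)$ be its cost conditional on the past. Given $\z^-$, the reproduction in the block is causal. Let $h^-$ be the differential entropy of the conditional law of $\z^n$, so that $\E h^-=L\bar h$, and put
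\[
\psi_\theta=\phi_\theta-h^--\frac d2\log\frac\theta{2\pi}.
\]

We claim that $\liminf\psi_\theta\ge\Lambda_n(\z^-)$ almost surely along any sequence $\theta\to\infty$. Let $u$ be the total conditional distortion in the block. Along a subsequence on which $u$ stays away from zero, $\phi_\theta\ge\theta u/2$ forces $\psi_\theta\to\infty$. Along a subsequence on which $u\to0$, Theorem \ref{th:main} gives
\[
\phi_\theta\ge h^-+\frac d2\log\frac d{2\pi eu}+\Lambda_n(\z^-)+\frac{\theta u}2+o(1).
\]
The explicit terms are smallest at $u=d/\theta$, which proves the claim.

There is also a uniform lower bound. Conditionally on $\z^-$, we have $h(\hat\s)\ge h^-+d\log c_*$. The entropy of $(C\bxi_t-C\y_t)_{t=0}^n$ is at most $\frac d2\log(2\pi\|C\|^2/\theta)+\theta u/2$. Hence $\psi_\theta\ge d\log(c_*/\|C\|)$. Fatou's lemma now gives, for every $n$,
\begin{equation}\label{eq:lower}
\liminf_{\delta\to0}\Big(R(D)-\bar h-\frac m2\log\frac m{2\pi e\delta}\Big)\ge\frac{\bar\Lambda_n}{n+1}.
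\end{equation}

\subsection{A bound that is uniform in the block length}

Let $V$ be a bounded schedule with bounded inverse, where $V_t$ may depend on $\z_{-\infty}^t$. We show that
\begin{equation}\label{eq:stab}
\E\tr V_n^{-1}\le\frac{\|C\|^2}{c_*^2}\,\cD(V).
\end{equation}
Let $P_t=V_t^{-1}$ and $K_t=\Cov(\s_0^t|\z_{-\infty}^t)\succeq c_*I$. By \eqref{eq:hn}, the last block row of $K_t$ is $CJ_t$. If $S_t$ is the Schur complement of its last diagonal block, then
\[
K_t\preceq\frac{\|C\|^2}{c_*}J_t\T J_t+S_t\oplus0,\qquad 0\preceq S_t\preceq\Cov(\s_0^{t-1}|\z_{-\infty}^t).
\]
The law of total covariance gives $\E[S_t|\z_{-\infty}^{t-1}]\preceq K_{t-1}$. Moreover $[P_t]_{t-1}\preceq P_{t-1}$, and $P_{t-1}$ is a function of $\z_{-\infty}^{t-1}$. Therefore
\[
\E\tr(K_tP_t)\le\frac{\|C\|^2}{c_*}\E\tr(J_tP_tJ_t\T)+\E\tr(K_{t-1}P_{t-1}),
\]
where the last term is absent for $t=0$. Summing over $t$ and using $K_n\succeq c_*I$ proves \eqref{eq:stab}.

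\subsection{Achievability}

Fix $n$ and $\varepsilon\in(0,1)$. By monotone convergence, we can select among finitely many members of the countable family above, as a function of $\z^-$, so that the mean Lagrangian is below $\bar\Lambda_n+1$. Each member has a bounded integrand. The strict inequality therefore survives when the selection is approximated in probability by a function of finitely many finely quantized past observations.

Rescale the resulting schedule $V$ so that $\cD(V)=d$, which does not increase the Lagrangian, and put $W_t=V_t+\varepsilon I$. By \eqref{eq:stab},
\begin{equation}\label{eq:winf}
\cD(W)\le d,\qquad \frac12\E\log|W_n|\le\bar\Lambda_n+1+\frac{\varepsilon\|C\|^2d}{2c_*^2}.
\end{equation}
Refine the mesh so that $H(\q^n)+d\log\eta\le h(\z^n)+1$.

In each block of length $L$, form $\q_t$, ${\bf u}_t$ and $\tilde\z^{(t)}$ as in \eqref{eq:real}, using the shifted schedule $W$ and a parameter $\theta$ chosen below. In the finitely many initial blocks for which the required past is unavailable, use the identity schedule. The calculation \eqref{eq:rate}--\eqref{eq:box} applies conditionally on the earlier outputs. As $\theta\to\infty$, it bounds the rate of each subsequent block by
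\begin{equation}\label{eq:blockrate}
h(\z^n)+1+\frac d2\log\frac\theta{2\pi e}+\frac12\E\log|W_n|+o(1).
\end{equation}

At position $t$ of a block, the decoder outputs $\y_t=f_t^M(\tilde\z_{-M}^{-1},\tilde\z^{(t)})$. Here $\tilde\z_{-M}^{-1}$ collects the estimates from completed blocks, each with mean squared error at most $m/(\varepsilon\theta)$ per sample. Until $M$ such samples are available it outputs zero, which does not affect the long-run distortion. By (C1) and \eqref{eq:hn}, with $r_t=\sum_{j>t}c_j$,
\[
\|\bxi_t-\y_t\|_{L^2}\le\big\|\bxi_t-f_t^M(\z_{-M}^{-1},\tilde\z^{(t)})\big\|_{L^2}+r_t\sqrt{m/(\varepsilon\theta)}.
\]
For fixed $\theta$, the first term tends to $\|f_t^\infty(\z^t)-f_t^\infty(\tilde\z^{(t)})\|_{L^2}$ as $M\to\infty$. Indeed, $f_t^M(\z_{-M}^{-1},\z^t)\to\bxi_t$ in $L^2$, and the change caused by replacing $\z^t$ with $\tilde\z^{(t)}$ converges under a common Lipschitz bound. As $\theta\to\infty$, $\theta$ times the square of this limit tends to $\E\tr(J_tW_t^{-1}J_t\T)$ by dominated convergence.

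Choose $M=M(\theta)$ large enough. Minkowski's inequality and \eqref{eq:winf} give
\[
\Big(\theta\sum_{t=0}^n\E\|\bxi_t-\y_t\|^2\Big)^{1/2}\le\sqrt d\,(1+\gamma_n)+o(1),\qquad \gamma_n^2\triangleq\frac1{\varepsilon L}\sum_{t=0}^nr_t^2.
\]
So $\theta=(1+\gamma_n+\varepsilon)^2m/\delta$ meets the distortion constraint for small $\delta$. By \eqref{eq:winf} and \eqref{eq:blockrate},
\[
\limsup_{\delta\to0}\Big(R(D)-\frac m2\log\frac m{2\pi e\delta}\Big)\le\frac{h(\z^n)+\bar\Lambda_n+2}{n+1}+\frac{\varepsilon m\|C\|^2}{2c_*^2}+m\log(1+\gamma_n+\varepsilon).
\]
Since $r_t\to0$, we have $\gamma_n\to0$ for fixed $\varepsilon$. Let $n\to\infty$ along a subsequence attaining $\liminf_n\bar\Lambda_n/(n+1)$, and then let $\varepsilon\to0$. The right side tends to $\bar h+\liminf_n\bar\Lambda_n/(n+1)$. Comparison with \eqref{eq:lower} shows that this limit inferior equals the supremum over $n$, and proves \eqref{eq:inf}.

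\end{document}
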